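# The Price of a Static Seeding Pattern in Time-constrained Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-constrained adaptive influence maximization, a policy spends $K$ seeds over $T$ diffusion rounds, deciding before each round how many nodes to seed and which ones. We ask how much influence is lost when the numbers are fixed in advance and only the nodes are chosen adaptively. For the independent cascade model and all $K\ge2$, $T\ge3$, we prove that the best such policy loses a fraction
$$\Theta\Big(\min\Big\{1,\;T\sqrt{\ln(e+K/T^2)/K}\Big\}\Big)$$
of the optimal influence in the worst case over directed networks. The worst-case loss therefore vanishes exactly when $K/T^2\to\infty$, with no dependence on the size of the network. The lower bound holds on acyclic networks with propagation probabilities $1/2$ and $1$. The results compare optimal values and do not address running time.

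## I. Introduction

Influence maximization [2] asks for a small set of seed users whose cascade reaches as much of a network as possible. Tong, Wang, Dong and Li [1] studied its time-constrained adaptive version (**TAIM**), in which seeds may be added while the cascade is observed and only activations before a deadline count. They split a policy into a *seeding pattern*, which gives the number of seeds in each step, and a *node selection rule*. Their simplest policy fixes the pattern beforehand, and most of their design effort goes into constructing it dynamically. In their simulations static patterns are competitive on some networks and not on others, and no guarantee is given for them.

The distinction matters in practice. A campaign can often redirect today's free samples to different users, while their number had to be ordered long before.

**Problem Formulation.** We compare the optimal policy with the best policy whose pattern $(a_1,\dots,a_T)$ is chosen before the diffusion starts. Both have budget $K$, receive the same feedback, and select nodes adaptively. The *pattern loss* is the largest fraction of the optimal influence that this restriction can cost.

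**A Key Trade-off.** A static pattern can set aside $r$ seeds in every step to repair activations that failed. This reserve uses an $O(rT/K)$ share of the budget. In return, we show that committing to one of $M$ candidate patterns costs only an $O((T+\ln M)/r)$ share of the influence. Balancing the two costs gives the correct order of the loss, including its logarithmic factor.

**Contributions.** Let $\varepsilon=T\sqrt{\ln(e+K/T^2)/K}$. Under the independent cascade model with $K\ge2$ and $T\ge3$, we prove the following.

- Every network has a static pattern that, with optimal adaptive node selection, retains at least a $1-9\varepsilon$ fraction of the optimum.
- On some networks, every static pattern loses an $\Omega(\min\{1,\varepsilon\})$ fraction under every node selection rule.

Thus, for $K\gg T^2$, adapting the *number* of seeds is worth almost nothing. Adapting the *nodes* can still be worth a constant factor (Remark 2).

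**Roadmap.** Sec. II reviews earlier work and Sec. III defines the problem. Sec. IV states the main theorem and derives the lower bound, whose main construction is in the Appendix. Sec. V proves the upper bound, and Sec. VI concludes.

## II. Related Work

**Seeding Patterns.** Seeding patterns were introduced by Tong, Wu, Tang and Du [3]. They showed that, without a deadline, it is optimal to seed one node at a time and let each cascade finish. Vaswani and Lakshmanan [4] searched for good policies under a bounded horizon by heuristic optimization. The authors of [1] showed that the choice of pattern is itself a source of computational hardness.

The closest question to ours is the *budget-adaptivity gap* of Auletta, Ferraioli and Vinci [5]. They also compare fully adaptive policies with policies that divide the budget in advance, and they prove a ratio of at most 2. Their objective is a sum of separate objectives, one per round. That bound does not cover TAIM, where one cascade runs through all rounds, and it does not tend to 1. We know of no earlier bound showing that static patterns are asymptotically optimal for TAIM.

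**Adaptive Gap.** The adaptive gap compares the optimum with a seed *set* fixed in advance. It is at most 4 under myopic feedback [6]. Under full-adoption feedback on $n$-node directed networks, de Azevedo and Hennebelle [7] proved an upper bound of $O(\log n/\log\log n)$ and a worst-case lower bound of $(3+\sqrt5)/2$. For TAIM, [1] states a lower bound of $(e^2-2)/(e-1)$, although the ratio displayed in its proof tends to $(e^2-2)/(e(e-1))\approx1.15$. We use none of these bounds.

**Techniques.** Lemma 4 uses Marton's coupling [8], which gives a transportation form of Talagrand's convex distance inequality [9]. We combine it with a Stechkin-type estimate from sparse approximation [10, Sec. 2.1]. Running a policy on partly fictitious feedback, as in Lemma 3, is a familiar device in work on adaptive gaps; see [6].

## III. Preliminaries

### A. Diffusion Model

A network is a finite directed graph $G=(V,E)$ in which each edge is independently *live* with a given probability and otherwise *dead*.

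**Definition 1 (Round).** In a round, every active node that has not yet made its attempts does so. The states of its outgoing edges are observed, and the heads of the live edges become active.

**Definition 2 (State).** A state is a pair $(D,F)$. Here $D$ is the set of nodes that have made their attempts, and $F$ is the set of the other active nodes.

### B. Seeding Process and Policy

The process starts from $(\emptyset,\emptyset)$. For $t=1,\dots,T$, the policy activates a seed set in *step* $t$, and then *round* $t$ takes place. The influence is the number of active nodes after round $T$.

If $S$ is seeded in state $(D,F)$, the next state is $(D',Y)$, where $D'=D\cup F\cup S$. Given the history, the nodes of $V\setminus D'$ belong to $Y$ independently, since they depend on disjoint sets of unobserved edges.

**Definition 3 (Static Pattern).** A policy *follows* $(a_1,\dots,a_T)\in\mathbb Z_{\ge0}^T$ if it selects at most $a_t$ seeds in step $t$, for every $t$ and in every execution.

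Extra activations never hurt. They only make edges observable earlier, so a policy can ignore them. Writing "at most" in Definition 3 is therefore only a convenience. Since the process is finite, optimal policies can be taken to be deterministic and to seed only inactive nodes.

### C. Problem Formulation

Fix $G$ and $T$. Let $\mathrm{OPT}(K)$ be the largest expected influence of a policy that uses at most $K$ seeds. Let $\mathrm{ST}(K)$ be the largest expected influence of a policy that follows a static pattern with $\sum_ta_t\le K$. The pattern may depend on $G$.

**Problem 1 (Pattern Loss).** Determine
$$\Lambda(K,T)=\sup_G\Big(1-\frac{\mathrm{ST}(K)}{\mathrm{OPT}(K)}\Big).$$

**Remark 1 (Special Cases).** Nothing is observed before the first nonempty seeding step, so its time and size are deterministic. Hence $\Lambda(K,T)=0$ when $K=1$ or $T\le2$.

We write $x_+=\max\{x,0\}$.

## IV. Theoretical Analysis

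### A. Main Result

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $K\ge2$ and $T\ge3$,
$$c\min\{1,\varepsilon\}\le\Lambda(K,T)\le\min\{1,9\varepsilon\},\qquad \varepsilon=T\sqrt{\frac{\ln(e+K/T^2)}{K}}.$$
The lower bound holds even for acyclic networks with probabilities in $\{1/2,1\}$.

### B. Weighted Targets

Our examples are easier to describe with a weighted objective.

**Definition 4 (Target).** A *target* has a nonnegative weight and a set of *links* $(u,t)$, where $u$ is a node and $1\le t\le T$. It is *won* if, for some link $(u,t)$, the node $u$ is active right after step $t$.

**Lemma 1.** Consider a network $G_0$ with finitely many targets. Define $\mathrm{OPT}_0>0$ and $\mathrm{ST}_0$ as above, with the expected weight won as the objective. Then $\Lambda(K,T)\ge1-\mathrm{ST}_0/\mathrm{OPT}_0$.

*Proof.* Attach $\nu$ disjoint *bundles* to $G_0$. In each bundle, a target of weight $w$ has $\lfloor\nu w\rfloor$ sink nodes. For each of its links $(u,t)$, add a path from $u$ through $T-t$ new nodes. Join the end of this path ($u$ itself if $t=T$) to all those sinks. Every new edge has probability 1.

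In a bundle without seeds, the sinks of a target are active after round $T$ exactly when the target is won. At most $K$ bundles contain seeds, and each bundle has $O(\nu)$ nodes. So in every execution the influence is $\nu^2\cdot(\text{weight won})+O(\nu)$.

The new edges reveal nothing, and none of them enters $G_0$. Hence the optimal influence divided by $\nu^2$ tends to the optimal weight as $\nu\to\infty$, both for unrestricted policies and for each fixed pattern. ∎

This construction preserves acyclicity. All our examples have a *source* $s$ and use the following component.

**Definition 5 (Late Node).** A *late node due at step* $t\ge2$ is the end of a private path of $t-1$ edges from $s$. The last edge has probability $1/2$ and the others have probability 1. The node *fails* if the last edge is dead. To *give it weight* $w$ is to add a target of weight $w$ whose only link is this node at step $t$.

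If $s$ is seeded in step 1, a failure is observed just in time to be repaired.

**Remark 2.** Take $2K$ late nodes of weight 1, all due at step 2. The pattern $(1,K-1,0,\dots,0)$ wins $2K-O(\sqrt K)$ in expectation, while a non-adaptive policy wins at most $3K/2$. By the construction in Lemma 1, the adaptive gap is at least $4/3-o(1)$ as $K\to\infty$, for every $T\ge2$.

### C. Lower Bound

**Lemma 2.** There are absolute constants $\kappa_0\ge4$ and $c_1>0$ with the following property. If $h\ge1$ is an integer with $2h+1\le T$ and $\kappa:=K/h^2\ge\kappa_0$, then $\Lambda(K,T)\ge c_1\sqrt{\ln\kappa/\kappa}$.

*Proof.* The construction and its analysis are in the Appendix. ∎

*Proof of the lower bound in Theorem 1.* Let $h_0=\lfloor(T-1)/2\rfloor$, so that $T/4\le h_0\le T/2$.

If $K\ge\kappa_0h_0^2$, take $h=h_0$. Then $\kappa\ge e+K/T^2$, and Lemma 2 gives $\Lambda\ge c_1\varepsilon/4$.

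If $\kappa_0\le K<\kappa_0h_0^2$, take $h=\lfloor\sqrt{K/\kappa_0}\rfloor$. Then $\kappa\in[\kappa_0,4\kappa_0]$, and Lemma 2 gives a positive absolute constant.

It remains to treat $2\le K<\kappa_0$. Take $s$ and $K-2$ isolated nodes, and link each at step 1 to its own target of weight 10. Add a late node $u$ of weight 2 due at step 2, and two late nodes of weight 1 due at step 3. An optimal policy of either kind seeds the $K-1$ heavy nodes in step 1, which leaves one seed.

Committed to step 1, 2 or 3, that seed gains at most $1$, $5/4$ or $3/4$ in expectation, respectively. Later it gains nothing. A dynamic policy can repair $u$ if it fails and otherwise wait until step 3, gaining $\frac12\cdot2+\frac12\cdot\frac34=\frac{11}8$. The total weight is at most $10K$, so $\Lambda\ge1/(80\kappa_0)$. ∎

## V. Seeding Policy Design

We first show that the optimal future influence can be divided among the newly activated nodes. This lets us measure what a reserve of seeds achieves in one round. Backward induction then gives a good static pattern.

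### A. Simulating a Policy

**Definition 6 (XOS Function).** A nonnegative set function $g$ is *XOS* if every set $Z$ has nonnegative weights $w_0$ and $(w_v)_{v\in Z}$ such that
$$g(Y)\ge w_0+\sum_{v\in Y\cap Z}w_v\quad\text{for all }Y,$$
with equality at $Y=Z$.

**Lemma 3.**

(a) $\mathrm{OPT}(K')\ge(K'/K)\,\mathrm{OPT}(K)$ for $0\le K'\le K$.

(b) Fix a step, a static pattern for that step and the later ones, and a set $D$. The optimal expected influence from state $(D,F)$ is an XOS function of $F\subseteq V\setminus D$.

*Proof.* Let $\pi$ be an optimal policy from $(D,F)$. Label each node of $F$ by itself and the $i$-th seed by $i$. A node activated by diffusion inherits the label of the node that activated it, with ties broken in a fixed order. Let $w_\lambda$ be the expected final number of nodes with label $\lambda$. The value of $\pi$ is $|D|+\sum_\lambda w_\lambda$.

Fix a set $J$ of labels and a real starting state $(D,F')$ with $F'\supseteq J\cap F$. Run a virtual copy of $\pi$ from $(D,F)$, and really place only the seeds whose labels are in $J$. When a node with a label in $J$ makes its virtual attempts, use the real states of its edges. For all other nodes, use private coins.

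By induction on the rounds, a node with a label in $J$ is really active no later than it is virtually active. The required edge states are therefore observed in time. Each edge is consulted at most once, no consulted edge leaves $D$, and the virtual run depends on nothing else. It thus has the law of a run of $\pi$, and the real expected influence is at least $|D|+\sum_{\lambda\in J}w_\lambda$.

For (a), start from $(\emptyset,\emptyset)$ and let $J$ consist of the $K'$ labels of largest weight. For (b), let $J$ consist of $F\cap F'$ and all seed labels. ∎

### B. Repairing One Round

The next lemma says that adding $r$ elements after seeing a random set is nearly as good as replacing the mean by the $L^{r/2}$ norm. It needs no bound on the value of a single element.

**Lemma 4.** Let $g$ be XOS on a finite ground set, and let $Y$ contain each element $v$ independently with probability $p_v$. For an integer $r\ge2$, put $g^+(Y)=\max_{|R|\le r}g(Y\cup R)$. Then
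$$\big(\mathbb E[g(Y)^{r/2}]\big)^{2/r}\le e^{1/r}\,\mathbb E[g^+(Y)].$$

*Proof.* Call the left side $\mu$, and assume $\mu>0$. Let $Z$ have the tilted law $\Pr[Z=z]=\Pr[Y=z]\,(g(z)/\mu)^{r/2}$. If $H$ is the relative entropy of this law with respect to that of $Y$, then
$$\mathbb E\ln g(Z)=\ln\mu+2H/r.\tag{1}$$

*Coupling.* Order the ground set. Let $q_v$ be the conditional probability that $v\in Z$, given $Z$ on the earlier elements. Given $Z$, construct $Y$ by independent decisions:

- If $v\in Z$, omit it from $Y$ with probability $\alpha_v=(1-p_v/q_v)_+$.
- If $v\notin Z$, include it in $Y$ with probability $(p_v-q_v)_+/(1-q_v)$, and set $\alpha_v=0$.

Given both sets on the earlier elements, $v\in Y$ with probability $\min\{p_v,q_v\}+(p_v-q_v)_+=p_v$. So $Y$ has the required law.

For $q>p$, the relative entropy of Bernoulli($q$) with respect to Bernoulli($p$) is $\int_p^q\frac{q-u}{u(1-u)}\,du\ge\frac{(q-p)^2}{2q}$. The chain rule for relative entropy gives
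$$\mathbb E\sum_v\alpha_v^2=\sum_v\mathbb E\,\frac{(q_v-p_v)_+^2}{q_v}\le2H,\tag{2}$$
where a term with $q_v=0$ is zero.

*Repair.* Take the weights of Definition 6 at $Z$ and divide them by $g(Z)$, so that they sum to 1. Let $R$ consist of the $r$ heaviest elements of $Z\setminus Y$, or all of them if there are fewer. Let $y$ be the weight of the rest of $Z\setminus Y$. Then $g^+(Y)\ge(1-y)g(Z)$. Define
$$\Xi=\Big(\sum_{v\in Z\setminus Y}\sqrt{w_v}\Big)^2.$$

Suppose $y>0$, and let $\tau$ be the smallest weight in $R$. Then $0<r\tau\le1-y$ and $\sqrt\Xi\ge r\sqrt\tau+y/\sqrt\tau$. Consequently
$$\Xi\ge ry+\frac{y^2}{\tau}\ge\frac{ry}{1-y}\ge r\ln\frac1{1-y}.$$
Thus $\ln g^+(Y)\ge\ln g(Z)-\Xi/r$, and this also holds when $y=0$.

Given $Z$, the elements of $Z\setminus Y$ occur independently with probabilities $\alpha_v$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Xi\mid Z]\le\sum_{v\in Z}\alpha_vw_v+\Big(\sum_{v\in Z}\alpha_v\sqrt{w_v}\Big)^2\le1+\sum_v\alpha_v^2.$$
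Combining this with (1) and (2), the entropy terms cancel:
$$\mathbb E\ln g^+(Y)\ge\ln\mu+\frac{2H}r-\frac{1+2H}r=\ln\mu-\frac1r.$$
Jensen's inequality completes the proof. ∎

### C. Seeding Pattern

**Lemma 5.** For every network and all integers $K'\ge0$ and $r\ge2$,
$$\mathrm{OPT}(K')\le\exp\Big(\frac Tr\Big(3+2\ln\Big(1+\frac{K'}{rT}\Big)\Big)\Big)\,\mathrm{ST}(K'+2rT).$$

*Proof.* Let $\pi$ be optimal for budget $K'$, and let $k_t$ be its random number of seeds in step $t$. Let $W$ be its conditional expected influence given the history through step $T$. Then $\mathbb EW=\mathrm{OPT}(K')$.

Fix $b\in\mathbb Z_{\ge0}^T$. Let $U_t(D,F)$ be the optimal value from state $(D,F)$ before step $t$ under the pattern $(b_t,\,b_{t+1}+r,\dots,b_T+r)$. We claim that every history $\mathcal H$ of $\pi$ ending in $(D,F)$ before step $t$ satisfies
$$\mathbb E\big[W^{r/2}\,\mathbf 1\{k_i\le b_i\text{ for all }i\ge t\}\,\big|\,\mathcal H\big]^{2/r}\le e^{(T-t)/r}\,U_t(D,F).\tag{3}$$

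We use backward induction on $t$. The history determines the seed set $S$ of step $t$. If $|S|>b_t$, the left side is zero, so assume $|S|\le b_t$. For $t=T$, the set $S$ is feasible for $U_T$, so $W\le U_T(D,F)$.

For $t<T$, let $(D',Y)$ be the next state and put $g=U_{t+1}(D',\cdot)$. This function is XOS by Lemma 3(b). By the induction hypothesis and Lemma 4, the left side of (3) is at most
$$e^{(T-t-1)/r}\big(\mathbb E[g(Y)^{r/2}]\big)^{2/r}\le e^{(T-t)/r}\,\mathbb E[g^+(Y)].$$
A policy feasible for $U_t$ attains $\mathbb E[g^+(Y)]$. It seeds $S$, observes $Y$, spends the $r$ extra seeds of step $t+1$ on the best set $R$, and continues optimally from $(D',Y\cup R)$. This proves (3).

Now let $\mathcal B$ consist of the vectors with $b_t=r(j_t+1)$, where $j_t\in\mathbb Z_{\ge0}$ and $\sum_tj_t\le K'/r$. Taking $j_t=\lfloor k_t/r\rfloor$ shows that, in every execution, some $b\in\mathcal B$ has $k_t\le b_t$ for all $t$. Moreover,
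$$\sum_t(b_t+r)\le K'+2rT,\qquad|\mathcal B|=\binom{\lfloor K'/r\rfloor+T}{T}\le\Big(e\Big(1+\frac{K'}{rT}\Big)\Big)^T.$$
Raise (3) at $t=1$ to the power $r/2$ and sum over $\mathcal B$. Since $r/2\ge1$,
$$\mathbb EW\le\big(\mathbb E[W^{r/2}]\big)^{2/r}\le|\mathcal B|^{2/r}e^{T/r}\,\mathrm{ST}(K'+2rT).\qquad∎$$

*Proof of the upper bound in Theorem 1.* We may assume $9\varepsilon<1$. Put $\lambda=\ln(e+K/T^2)\ge1$, $r=\lceil\sqrt{K\lambda}\rceil\ge2$ and $K'=K-2rT$. Then $K'\ge(1-4\varepsilon)K>0$.

We also have $1+K'/(rT)\le1+\sqrt K/T\le e+K/T^2$. So the exponent in Lemma 5 is at most $5T\lambda/r\le5\varepsilon$. Together with Lemma 3(a), this gives
$$\mathrm{ST}(K)\ge e^{-5\varepsilon}(1-4\varepsilon)\,\mathrm{OPT}(K)\ge(1-9\varepsilon)\,\mathrm{OPT}(K).\qquad∎$$

## VI. Conclusion

We have determined, up to absolute constants, the worst-case fraction of influence lost by a static seeding pattern in the independent cascade model. For $K\ge2$ and $T\ge3$, it vanishes exactly when the budget outgrows the square of the deadline.

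Two questions remain. Our upper bound uses optimal node selection, and we do not know whether a similar comparison holds when both policies use the greedy rule of [1]. Also, when $K\ll T^2$, Theorem 1 shows that at least a constant fraction can be lost, but it does not say whether a constant fraction is always retained.

## Appendix: Proof of Lemma 2

The instance presents $L$ binary decisions in each of $h$ steps. The better option in each decision depends on a critical branching process. The options need different numbers of seeds, chosen so that the size of a step's seed set encodes all $L$ decisions.

**Parameters.** Set
$$L=\Big\lfloor\frac{\log_2\kappa}4\Big\rfloor,\quad m=\Big\lfloor\frac K{4hL}\Big\rfloor,\quad\sigma=\sqrt{mh},\quad\Delta=\lceil100L\sigma\rceil,\quad t^*=2h+1,$$
and $d_\ell=2^{\ell-1}\Delta$ for $1\le\ell\le L$. For large $\kappa$ we have $\sigma^2\ge K/(8L)$, and hence
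$$\frac hm\le\frac{8L}\kappa,\qquad\frac{d_L}m\le101\,L\,\kappa^{1/4}\sqrt{\frac{8L}\kappa}.$$
By choosing $\kappa_0$ large, we can therefore make $h/m$, $d_L/m$ and $1/\sigma$ smaller than any prescribed absolute constant, uniformly in $h$.

**Construction.** Start with the source $s$ and $4K$ *fillers*, which are late nodes of weight 1 due at step $t^*$. For each $t\in\{h+1,\dots,2h\}$ and $\ell\in\{1,\dots,L\}$, add a separate *gadget* $(t,\ell)$. Writing $d=d_\ell$, it has three parts.

- **(Group A)** There are $2d$ late nodes due at step $t$. Let $N$ be the number that fail.
- **(Group B)** There are $2m$ late nodes due at step $t^*$. Let $M$ be the number that fail.
- **(Group C)** There are $2m$ children of $s$, each the root of a complete binary out-tree of height $h-1$. All these edges, including those from $s$, have probability $1/2$. Let $P$ be the number of leaves reached from $s$ by live paths.

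The variables $N,M,P$ are independent. Define
$$\varphi(i)=\Big(1-\frac1m\Big)^i,\qquad\xi=\frac m4\big(\mathbb E\varphi(P)-\varphi(P)\big),\qquad\beta=1-\frac dm-\frac{\mathbb E\varphi(P)}4\in[0,1].$$

For each $v$ in Group B, add the following targets, all of which have the link $(v,t^*)$:

- one target of weight $\beta$;
- for each $u$ in Group A, a target of weight $4/(3m)$ with the further link $(u,t)$;
- for each set $I$ of leaves of Group C, a target with the further links $(u,t^*)$ for $u\in I$. Its weight is $1/4$ times the probability of obtaining $I$ when each leaf is sampled independently with probability $1/m$.

Suppose that $z$ nodes of A are inactive after step $t$, and that after step $t^*$ there are $y$ inactive nodes of B and $i$ active leaves. The weight not won in the gadget is then
$$\mathrm{lost}=y\Big(\frac{4z}{3m}+\beta+\frac{\varphi(i)}4\Big),\qquad\text{where}\quad\beta+\frac{\varphi(P)}4=1-\frac{d+\xi}m.\tag{4}$$
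A gadget has total weight at most $16d/3+2m+m/2\le4m$. Hence $\mathrm{OPT}_0\le4mhL+4K\le5K$.

**Fluctuations.** We claim that
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\sigma^2/32,\qquad\mathbb E\xi_+\ge\sigma/500.\tag{5}$$

The variable $P$ is a sum of $m$ independent copies of $P_1$, the size of generation $h$ of a branching process with offspring law $\mathrm{Bin}(2,1/2)$. Differentiating the iterated generating function gives
$$\mathbb EP_1=1,\qquad\mathbb E[P_1(P_1-1)]=\frac h2,\qquad\mathbb E[P_1(P_1-1)(P_1-2)]=\frac{3h(h-1)}8.$$
So $\mathrm{Var}\,P=\sigma^2/2$ and $\mathbb E|P_1-1|^3\le4h^2$. Since $\varphi$ is $(1/m)$-Lipschitz on the nonnegative integers, the bound on $\mathbb E\xi^2$ follows.

By the Berry–Esseen theorem [11, Sec. XVI.5], the distribution function of the standardized $P$ differs from the standard normal one by at most
$$\frac{3\,\mathbb E|P_1-1|^3}{(\mathrm{Var}\,P_1)^{3/2}\sqrt m}=O\big(\sqrt{h/m}\big).$$
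We may assume this is at most $0.05$. Then each of the events $\{P\le m-\sigma/\sqrt2\}$ and $\{P\ge m\}$ has probability at least $0.1$.

For $i<m$ we have $\varphi(i)-\varphi(i+1)\ge1/(4m)$. So the values of $\xi$ on the two events differ by at least $\sigma/(16\sqrt2)$. Therefore $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge\sigma/(320\sqrt2)$, which proves (5).

**Accounting.** Suppose that $s$ is active right after step 1. Call a seed *timely* if it is a failed late node that is still inactive and is selected in its due step. Let $X$ be the total number of timely seeds, and let $n_F$ be the number of failed fillers seeded before their due step.

In a gadget, let $x$ and $x'$ count the timely seeds in A and B, and define its *score*
$$\Gamma=M-x-x'-\mathrm{lost}.$$
Summing over the gadgets and fillers gives
$$\mathbb E[\text{weight won}]=C_0+\mathbb E\Big[X+n_F+\sum_{\text{gadgets}}\Gamma\Big].\tag{6}$$
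Here $C_0=(\text{total weight of the gadgets})-hLm+2K$ does not depend on the policy.

**Dynamic Pattern.** Seed $s$ in step 1, so that every $\xi$ is known after round $h$. Treat gadget $(t,\ell)$ as follows.

- If $\xi>0$, seed the failed nodes of A in step $t$. By (4), $\Gamma=(M/m)(d+\xi)-N$, whose conditional mean given $\xi$ is $\xi$.
- If $\xi\le0$, seed the failed nodes of B in step $t^*$. Then $\Gamma=0$.

The gadgets use at most $2mhL\le K/2$ seeds. Spend the remaining budget on failed fillers in step $t^*$. Their number $N_F$ has mean $2K$ and variance $K$. The elementary inequality
$$(u-v)_+\le u^2/(4v)\qquad(v>0),\tag{7}$$
with $u=2K-N_F$ and $v=K$, gives $\mathbb E(K-N_F)_+\le1/4$. So $\mathbb EX\ge K-2$, and (5) and (6) yield
$$\mathrm{OPT}_0\ge C_0+K-2+hL\sigma/500.\tag{8}$$

**Static Pattern.** Fix $(a_1,\dots,a_T)$ with sum at most $K$. Activate $s$ for free in step 1, which cannot lower the optimal value, and consider an optimal policy following this pattern.

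*Step 1: one gadget.* Let $n_A$ and $n_B$ count the failed nodes of A and B seeded before their due steps. Let $P+n_C$ be the number of active leaves after step $t^*$, so that $n_C\ge0$. Then $z=N-n_A-x$ and $y=M-n_B-x'$. Put
$$Q=(d+\xi-4z/3)_+\le d+|\xi|.$$
Using (4), the bound $\varphi(P+n_C)\ge\varphi(P)-n_C/m$, and $0\le y\le M\le2m$, we get
$$\Gamma\le n_B+\frac{n_C}2+(Q-x)+\Big|\frac Mm-1\Big|\,(d+|\xi|).$$

If $Q=0$, then $Q-x\le-x/3$. If $Q>0$, then $|x-d|\le z+n_A+|N-d|$ gives
$$Q-x=\xi+(d-N)+n_A-\frac z3\le\xi-\frac{|x-d|}3+\frac43n_A+\frac43|N-d|.$$
In either case, for some $j\in\{0,1\}$ depending on the execution,
$$\Gamma\le j\xi-\frac{|x-jd|}3+\Big(\frac43n_A+n_B+\frac12n_C\Big)+\eta,\tag{9}$$
where $\eta=\frac43|N-d|+|M/m-1|\,(d+|\xi|)$.

We have $\mathrm{Var}\,N=d/2$ and $\mathrm{Var}\,M=m/2$. Together with (5) and the choice of $\kappa_0$, this gives $\mathbb E\eta\le2\sqrt d+\sqrt h\le\sigma/2000$.

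*Step 2: seeds that are not timely.* Call a late node *touched* if a node of its private path, including the late node but excluding $s$, is seeded before the due step. When this first happens, the last edge of the path is still unobserved. Hence
$$\Pr[\text{touched and failed}]=\tfrac12\Pr[\text{touched}].$$
Every node counted by $n_A$, $n_B$ or $n_F$ is touched and failed. Distinct touched nodes require distinct seeds, none of them timely.

In a Group C, add the number of active leaves to the number of active inner nodes that have not yet made their attempts. Add a further $m$ as long as $s$ has not made its attempts. This quantity starts at $m=\mathbb EP$. A seed in the group raises it by one, and a round does not raise its expectation. So $\mathbb En_C$ is at most the expected number of seeds placed in the group.

At most $K-X$ seeds are not timely. It follows that
$$\mathbb E\Big[n_F+\sum_{\text{gadgets}}\Big(\frac43n_A+n_B+\frac12n_C\Big)\Big]\le\frac23\,\mathbb E[K-X].\tag{10}$$

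*Step 3: the pattern fixes the decisions.* Since the policy follows the pattern,
$$K-X\ge\sum_{t=h+1}^{2h}\Big(a_t-\sum_\ell x_{t,\ell}\Big),$$
and each term on the right is nonnegative. Combining this with (6), (9), (10) and the triangle inequality bounds the expected weight won by
$$C_0+K+\frac{hL\sigma}{2000}+\sum_{t=h+1}^{2h}\mathbb E\max_{j\in\{0,1\}^L}\Big[\sum_\ell j_\ell\,\xi_{t,\ell}-\frac13\Big|a_t-\sum_\ell j_\ell d_\ell\Big|\Big].$$

The sums $\sum_\ell j_\ell d_\ell$ are distinct multiples of $\Delta$. Let $j^*$ give a sum nearest to $a_t$. Every other sum is at distance at least $\Delta/2$ from $a_t$. The maximum is therefore at most
$$\sum_\ell j^*_\ell\,\xi_{t,\ell}+\Big(\sum_\ell|\xi_{t,\ell}|-\frac\Delta6\Big)_+.$$
Because $a_t$ is fixed in advance, $j^*$ is deterministic, so the first term has mean zero. By (5) and (7), the second has mean at most $3L^2\sigma^2/(64\Delta)\le L\sigma/2000$. Thus
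$$\mathrm{ST}_0\le C_0+K+hL\sigma/1000.\tag{11}$$

**Comparison.** We may assume $\sigma\ge4000$. Then (8) and (11) give $\mathrm{OPT}_0-\mathrm{ST}_0\ge hL\sigma/2000$. Using $\mathrm{OPT}_0\le5K$ and $\sigma^2\ge K/(8L)$,
$$1-\frac{\mathrm{ST}_0}{\mathrm{OPT}_0}\ge\frac{hL\sigma}{10^4K}\ge\frac1{10^4}\sqrt{\frac L{8\kappa}}.$$
Since $L=\Theta(\ln\kappa)$, Lemma 1 completes the proof. ∎
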